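# Horizon-Free Robustness in Reinforcement Learning via a Universal Design Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies are commonly protected against unknown sensor noise by injecting a noise chosen by the designer. Existing guarantees for this practice weaken as the run gets longer, and it has been open which noise to choose. We construct one stationary process that works for every MDP, policy and horizon. Once it is added to the observations at scale $s\ge C\sigma$, an unknown additive noise of size $\sigma$ multiplies the probability of any event of the infinite trajectory by at most $\exp(C\sigma/s)$. The unknown noise may be biased, heavy-tailed and correlated in time, and it is never estimated. The dependence on $\sigma/s$ and our moment condition are both optimal, and no fixed kernel or mixture of light-tailed kernels has this property. As a consequence we obtain the optimal trade-off between utility and robustness for Lipschitz MDPs under centred noise.

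## 1 Introduction

Suppose that a controller has been trained and verified in a simulator, and must now run indefinitely on a plant whose sensors add noise of unknown law. We would like whatever was established in simulation to remain approximately true on the plant, be it a return, a failure probability or a temporal specification. Injecting a larger, known noise seems to help, since it masks the unknown one at each step. Over many steps the mask fails: two different i.i.d. noise laws generate mutually singular infinite sequences. We show that this obstruction disappears if the *law* of the injected noise is drawn at random in a suitable way.

**Design Kernels** Jarne Ornia et al. (2024) model observational noise as a kernel $T$ acting linearly on policies. They ask for the $\epsilon$-optimal policy whose return drops least under $T$. Since $T$ is unknown, they steer the policy towards the fixed points of a *design kernel* $\tilde T$, which is additive uniform or Gaussian in their experiments. They leave open how $\tilde T$ should be chosen and what a given choice guarantees. We answer this for additive noise. Our counterpart of a fixed policy is a *distribution over noise laws* that all the noise operators leave almost fixed.

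**Previous Work** For *adversarial disturbances*, Zhang et al. (2020) bound the loss of return by the variation of the policy, times a factor that grows with the effective horizon. *Randomised smoothing* (Lecuyer et al., 2019; Cohen et al., 2019) gives certificates for arbitrary dynamics (Kumar et al., 2022a; Wu et al., 2022; Li et al., 2026). The trajectory certificate of Kumar et al. (2022a) depends on the total $\ell_2$ norm of the disturbance. A noise of size $\sigma$ lasting $H$ steps therefore calls for smoothing of size $\sigma\sqrt H$, in line with the lower bounds of Blum et al. (2020). *Domain randomisation* (Tobin et al., 2017; Peng et al., 2018) redraws simulator parameters in each episode. Its analysis by Chen et al. (2022) needs the prior to put mass on or near the true model.

The closest ideas to ours are smoothing in the parameters of a finite-dimensional family of transformations (Fischer et al., 2020; Kumar et al., 2022b), and the conversion of one *known* noise law into another through signed kernels (Lou et al., 2024). We also use several classical tools:

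- band-limited smoothing (Esseen, 1945);
- signed Lévy measures (Kruopis, 1986; Lindner et al., 2018);
- centred-moment expansions for Markov chains (Saulis and Statulevičius, 1991);
- the Laplace mechanism (Dwork et al., 2006).

**Contributions** To our knowledge, we give the first certificate against a nonparametric class of persistent noises that is uniform in the horizon and assumes nothing about the dynamics.

- We construct a process $Z$ in $\mathbb R^d$ such that
$$\mathrm{Law}(sZ+\xi)\le e^{C\sigma/s}\,\mathrm{Law}(sZ)$$
for every uniformly mixing hidden Markov noise $\xi$ of size $\sigma$ with a moment of order $p>d$. For centred noise and $p\ge4d$, the exponent is $(C\sigma/s)^2$ (Theorem 2).
- We deduce that, in Lipschitz MDPs under centred noise, a utility tolerance $\epsilon$ yields robustness regret of order $\sigma^2/\epsilon$. In general no policy does better (Corollary 1).
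- We prove that both exponents and the threshold $p>d$ are sharp. Any fixed kernel pays a factor $\sqrt H$, and so does any design against arbitrary state-dependent noise. Mixtures of Gaussian or uniform kernels give no guarantee at infinite horizon (Section 5).

### 1.1 Preliminaries

**Notation** We write $|\cdot|$ for the Euclidean norm and $D_{TV}$ for total variation distance. An inequality between measures is meant on every measurable set. For probability measures, $\mu\le e^\delta\mu'$ implies $D_{TV}(\mu,\mu')\le1-e^{-\delta}\le\delta$. A *process* is a random sequence $(\xi_t)_{t\in\mathbb Z}$ in $\mathbb R^d$. Processes that are added together are independent.

**Characteristic Functionals** The law of a process is determined by $\varphi_\xi(\omega)=\mathbb E e^{i\langle\omega,\xi\rangle}$, where $\omega$ ranges over finitely supported sequences in $\mathbb R^d$. The *band* $\mathcal B$ consists of those $\omega$ with $|\omega_{t,j}|\le1$ for all times $t$ and coordinates $j$. For a finitely supported $n:\mathbb Z\to\mathbb Z^d$, let $e_n(\omega)=e^{i\langle n,\omega\rangle}$, and let $\operatorname{supp}n$ be the set of times with $n_t\ne0$. The shift towards the past is $(Sn)_t=n_{t+1}$.

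## 2 Robustness to Unknown Sensor Noise

Take an MDP $(X,U,P,R,\gamma)$ with $X=\mathbb R^d$, a Borel action space, bounded rewards, $\gamma<1$ and a given initial distribution. Policies may be randomised and history-dependent. Let $\mathbb P^\pi$ be the law of the infinite state-action trajectory, $J(\pi)$ the expected discounted return and $J^*$ its supremum. A policy is *$\epsilon$-optimal* if $J^*-J(\pi)\le\epsilon$.

For a process $\xi$ independent of all other sources of randomness, the *disturbed policy* $\langle\pi,\xi\rangle$ feeds $x_t+\xi_t$ to $\pi$ in place of $x_t$. Following Jarne Ornia et al. (2024), the *robustness regret* is
$$\rho(\pi,\xi)=J(\pi)-J(\langle\pi,\xi\rangle).$$

**Definition 1 (Sensor Noise).** Let $\tau\ge1$ be an integer. A process $\xi$ belongs to $\mathcal N(\sigma,p,\tau)$ if there is a stationary Markov chain $(M_t)$ on a standard Borel space, with kernel $\Gamma$, such that:

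1. $D_{TV}(\Gamma^\tau(\iota,\cdot),\Gamma^\tau(\iota',\cdot))\le1/2$ for all states $\iota,\iota'$;
2. given the chain, the $\xi_t$ are independent, and $\xi_t$ is drawn from a fixed kernel evaluated at $M_t$;
3. $\mathbb E[|\xi_{t,j}|^p\mid M_t=\iota]\le\sigma^p$ for all $j$ and $\iota$.

It is *centred* if $\mathbb E\xi_t=0$.

A one-state chain gives all i.i.d. noises with this moment bound. Other examples are burst errors and bounded functions of a finite window of an i.i.d. sequence.

**Definition 2 (Absorption).** A process $Z$ *$\delta$-absorbs* $\xi$ if $\mathrm{Law}(Z+\xi)\le e^\delta\,\mathrm{Law}(Z)$.

Absorption carries guarantees from the simulator to the plant.

**Proposition 1.** *Let $Z$ $\delta$-absorb $\xi$. For every MDP and policy $\pi$, the policy $\tilde\pi=\langle\pi,Z\rangle$ satisfies*
$$\mathbb P^{\langle\tilde\pi,\xi\rangle}\le e^\delta\,\mathbb P^{\tilde\pi}.$$
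*If $U$ is finite and $\tilde\pi$ is $\epsilon$-optimal, then $\rho(\tilde\pi,\xi)\le(e^\delta-1)\epsilon$.*

*Proof.* We have $\langle\tilde\pi,\xi\rangle=\langle\pi,Z+\xi\rangle$. The two trajectory laws are therefore the images of $\mathrm{Law}(Z+\xi)$ and $\mathrm{Law}(Z)$ under the same Markov kernel $z\mapsto\mathbb P^{\langle\pi,z\rangle}$. This gives the first claim. For any policy $\pi'$, telescoping the optimal value function gives
$$J^*-J(\pi')=\mathbb E^{\pi'}\sum_{t\ge0}\gamma^t\big(V^*(x_t)-Q^*(x_t,u_t)\big).\tag{1}$$
The integrand is non-negative, so $J^*-J(\langle\tilde\pi,\xi\rangle)\le e^\delta(J^*-J(\tilde\pi))$. ∎

Absorption on the times $t\ge0$ is also necessary for the first conclusion. To see this, take an MDP that stays at $0$ and a policy that plays its observation. We are thus led to the following problem.

**Problem 1.** Find one process $Z$, as small as possible, that $\delta$-absorbs every $\xi\in\mathcal N(\sigma,p,\tau)$.

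## 3 Characterisation of Sensor Noise

We first find coordinates in which adding a noise acts as a small translation. Fix $p>d$, put $q=p/d>1$, and choose $\beta\in(1/q,1)$.

A *burst* is a non-zero, finitely supported $m:\mathbb Z\to\mathbb Z^d$ whose last non-zero time is $0$. Let $\Theta$ be the Banach space of real families $\theta=(\theta_m)$, indexed by bursts, with norm $\sum_m|\theta_m|\,|\operatorname{supp}m|$. For $\theta\in\Theta$ define
$$\psi_\theta(\omega)=\sum_m\theta_m\sum_{t\in\mathbb Z}\big(e_{S^tm}(\omega)-1\big).\tag{2}$$
The inner sum has at most $|\operatorname{supp}m|\,|\operatorname{supp}\omega|$ non-zero terms. Hence (2) converges absolutely, is continuous in $\theta$, and is continuous in $\omega$ on each finite window.

If $\theta\ge0$, then $e^{\psi_\theta}$ is the characteristic functional of a *shot noise*: independently for each $m$ and $t$, add a Poisson$(\theta_m)$ number of copies of $S^tm$. Almost surely, only finitely many copies meet any given time.

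For a burst with support $t_1<\dots<t_l$, define the weight
$$w(m)=v_{K_0}(m)\prod_{k=2}^l(1+t_k-t_{k-1})^q,\qquad v_K(n)=\prod_{(t,j):\,n_{t,j}\ne0}K(1+|n_{t,j}|)^q.$$
Here $K_0=(8d(1+\zeta)^2)^{1/\beta}$ and $\zeta=\sum_{g\ge1}(1+g)^{-\beta q}<\infty$. Note that $w(m)\ge8$ and $|\operatorname{supp}m|\le\log w(m)$. We write $\|\theta\|_w=\sum_mw(m)|\theta_m|$.

**Lemma 1.** $\sum_mw(m)^{-\beta}\le1$.

*Proof.* The non-zero values at a single time contribute
$$A=(1+2\zeta K_0^{-\beta})^d-1\le\frac1{2(1+\zeta)},$$
and each gap between times contributes $\zeta$. The sum is $\sum_{l\ge1}A^l\zeta^{l-1}\le2A\le1$. ∎

The next lemma is a smooth form of the sampling theorem. On the band, a real displacement is a signed combination of integer displacements.

**Lemma 2.** *There are smooth real functions $(\chi_k)_{k\in\mathbb Z}$ and a constant $c=c(q)\ge1$ such that, for $z\in\mathbb R$ and $\omega\in[-1,1]$,*
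$$e^{i\omega z}=1+\sum_k\chi_k(z)e^{ik\omega},\qquad\sum_k(1+|k|)^q|\chi_k(z)|\le c(|z|+|z|^q).$$
*If $q\ge2$, then also $\sum_k(1+|k|)^q|\chi_k(z)-z\chi_k'(0)|\le c(z^2+|z|^q)$.*

*Proof.* Let $b$ be a smooth even probability density supported in $[-1,1]$, and set
$$\chi(z)=\frac{\sin\pi z}{\pi z}\int b(y)\cos(yz)\,dy.$$
Its Fourier transform is $\hat\chi=\mathbf 1_{[-\pi,\pi]}*b$, so $\chi$ is a Schwartz function. The $1$-periodic function $z\mapsto\sum_k\chi(z-k)e^{-i\omega(z-k)}$ has Fourier coefficients $\hat\chi(\omega+2\pi l)$, $l\in\mathbb Z$. For $|\omega|\le1$ these equal $\mathbf 1_{l=0}$, so the function is identically $1$. This is the stated identity, with $\chi_k(z)=\chi(z-k)-\mathbf 1_{k=0}$.

Every $\chi_k$ vanishes at $0$. For $|z|\le1$ the bounds therefore follow from Taylor's theorem and the rapid decay of $\chi'$ and $\chi''$. For $|z|>1$ they follow from $1+|k|\le(1+|z|)(1+|z-k|)$ and the rapid decay of $\chi$ and $\chi'$. ∎

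We can now show that, on the band, every small sensor noise is a shot noise with small *signed* intensities.

**Theorem 1 (Signed Representation).** *For every $\tau$ there is $C_1$ such that the following holds. If $\sigma\le1/C_1$ and $\xi\in\mathcal N(\sigma,p,\tau)$, then there is $\lambda\in\Theta$ with*
$$\varphi_\xi=e^{\psi_\lambda}\ \text{ on }\mathcal B,\qquad\|\lambda\|_w\le C_1\sigma.$$
*If $q\ge2$ and $\xi$ is centred, then $\|\lambda\|_w\le(C_1\sigma)^2$. For fixed $q$ and $\beta$, one has $C_1=O(d^{1+1/\beta}\tau^{q+1})$.*

*Proof.* Set
$$\eta=2^{1/(4\tau)},\qquad K=K_0\sup_{g\ge0}(1+g)^q\eta^{-g},\qquad C_1=96\,\tau dKc.$$
Since $K=O(K_0\tau^q)$, the constant $C_1$ has the stated order. Put $\alpha=2Kc\sigma$ and $a=2d\alpha$, so that $a=C_1\sigma/(24\tau)\le1/(24\tau)$.

We work with series $f=\sum_nf_ne_n$ with real coefficients, on which $S$ acts by $Se_n=e_{Sn}$. We use two norms:
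$$|f|_v=\sum_n|f_n|v_K(n),\qquad\|f\|=\sum_n|f_n|v_K(n)\eta^{\operatorname{dep}n}.$$
The second is defined for series involving only times $t\le0$, with $\operatorname{dep}n=-\min\operatorname{supp}n$ and $\operatorname{dep}0=0$. Both weights are submultiplicative. Both norms are therefore Banach algebra norms, and both dominate $\sup_\omega|f(\omega)|$.

If $B$ involves only times in $[-r,0]$, then
$$\Big\|B\prod_{k=1}^rS^kf\Big\|\le\eta^r|B|_v\|f\|^r,\tag{3}$$
because the depth of $n_0+\sum_kS^kn_k$ is at most $r+\sum_{k\ge1}\operatorname{dep}n_k$.

*Step 1: a single time.* Let $\Xi_{t,j}=\sum_k\chi_k(\xi_{t,j})e^{ik\omega_{t,j}}$. Lemma 2 gives $|\Xi_{t,j}|_v\le Kc(|\xi_{t,j}|+|\xi_{t,j}|^q)$. Since $p=qd$ and $\sigma\le1$, the conditional $L^d$ norm of this quantity given $M_t$ is at most $\alpha$. By Hölder's inequality,
$$\mathbb E\Big[\prod_{j\in I}|\Xi_{t,j}|_v\,\Big|\,M_t=\iota\Big]\le\alpha^{|I|}\qquad\text{for }I\subseteq\{1,\dots,d\}.\tag{4}$$
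Define
$$f_t(\iota)=\mathbb E\Big[\prod_j(1+\Xi_{t,j})-1\,\Big|\,M_t=\iota\Big].$$
Then $|f_t(\iota)|_v\le(1+\alpha)^d-1\le a$. On $\mathcal B$, the series $1+f_t(\iota)$ is the conditional characteristic function of $\xi_t$. In particular, $f_t(\iota)$ vanishes when $\omega_t=0$.

*Step 2: a renewal identity.* Let $\varphi_t(\omega)$ be the value of $\varphi_\xi$ when all entries of $\omega$ after time $t$ are set to zero. On $\mathcal B$,
$$\varphi_t=\mathbb E\prod_{t'\le t}(1+f_{t'}(M_{t'})),$$
and at each $\omega$ only finitely many factors differ from $1$. Let $\mu$ be the stationary law of the chain. For $t_1<\dots<t_l$ put
$$D(t_1,\dots,t_l)=\int\mu(d\iota_1)f_{t_1}(\iota_1)\prod_{k=2}^l\big(\Gamma^{t_k-t_{k-1}}(\iota_{k-1},d\iota_k)-\mu(d\iota_k)\big)f_{t_k}(\iota_k).$$
Let $B_r$ be the sum of these series over all tuples with $t_1=-r$ and $t_l=0$.

Expand $\varphi_0$ as a sum over finite sets of times. Between consecutive times of a set, write $\Gamma^g=\mu+(\Gamma^g-\mu)$. Each choice of $\mu$ splits the integral, so every term is a product of factors $D$ over consecutive blocks of times. Separating the block that contains $0$, when there is one, gives
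$$\varphi_0=\varphi_{-1}+\sum_{r\ge0}B_r\,\varphi_{-r-1}\qquad\text{on }\mathcal B.\tag{5}$$

The signed measure $\Gamma^g(\iota,\cdot)-\mu$ has total absolute mass at most $2\cdot2^{-\lfloor g/\tau\rfloor}\le4\eta^{-4g}$. Also $4\sum_{g\ge1}\eta^{-2g}\le12\tau$. Hence $|B_0|_v\le a$, and
$$\sum_{r\ge1}\eta^{2r}|B_r|_v\le\sum_{l\ge2}a^l(12\tau)^{l-1}\le24\tau a^2.\tag{6}$$
Put $a'=|B_0|_v+24\tau a^2$, so that $a'\le2a$.

*Step 3: the ratio of consecutive terms.* If $\|h\|\le2a$, the Neumann series gives $\|(1+h)^{-1}\|\le(1-\frac1{12\tau})^{-1}\le\eta$. By (3) and (6), the series
$$F(h)=\sum_{r\ge0}B_r\prod_{k=1}^rS^k\big[(1+h)^{-1}\big]$$
then satisfies $\|F(h)\|\le a'$. We can therefore define $h_0=0$ and $h_{N+1}=F(h_N)$, with $\|h_N\|\le a'$ for all $N$.

We claim that $\varphi_0=(1+h_N)\varphi_{-1}$ at every $\omega\in\mathcal B$ that vanishes at all times $t\le-N$. For $N=0$ both sides equal $1$. Suppose the claim holds for $N$, and let $\omega$ vanish at all times $t\le-N-1$. For each $k\ge1$, the claim applies to $(\omega_{t-k})_t$. By stationarity, $\varphi_{-k}=(1+S^kh_N)\varphi_{-k-1}$ at $\omega$. Thus
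$$\varphi_{-r-1}=\varphi_{-1}\prod_{k=1}^r(1+S^kh_N)^{-1},$$
and substitution into (5) proves the claim for $N+1$.

Only finitely many $n$ have $v_K(n)\eta^{\operatorname{dep}n}$ below any given bound. A subsequence of $(h_N)$ therefore converges in unweighted $\ell_1$, and so uniformly in $\omega$. Its limit $h$ satisfies
$$\|h\|\le a',\qquad\varphi_0=(1+h)\varphi_{-1}\quad\text{on all of }\mathcal B.$$

*Step 4: the logarithm.* Define $\ell=\log(1+h)$ by its power series, so that $\|\ell\|\le2a'$. Both $h$ and $\ell$ vanish at $\omega=0$, and hence $\ell=\sum_{n\ne0}\ell_n(e_n-1)$. By stationarity, $\varphi_t=\exp(S^{-t}\ell)\,\varphi_{t-1}$ on $\mathcal B$ for all $t$. At a fixed $\omega$, $\varphi_t$ equals $1$ for very negative $t$ and $\varphi_\xi$ for large $t$. Multiplying over $t$ gives
$$\varphi_\xi=\exp\sum_{t\in\mathbb Z}\sum_{n\ne0}\ell_n(e_{S^tn}-1)\qquad\text{on }\mathcal B,$$
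with absolute convergence as in (2).

Each $n\ne0$ is a shift of a unique burst $m$. By the choice of $K$, we have $w(m)\le v_K(n)\eta^{\operatorname{dep}n}$. Let $\lambda_m$ be the sum of $\ell_n$ over the shifts $n$ of $m$. Then $\varphi_\xi=e^{\psi_\lambda}$ on $\mathcal B$, and
$$\|\lambda\|_w\le2a'\le4a\le C_1\sigma.$$

*Step 5: centred noise.* We have $B_0=\sum_{I\ne\emptyset}\mathbb E\prod_{j\in I}\Xi_{0,j}$. If $\xi$ is centred and $q\ge2$, the last bound of Lemma 2 gives $|\mathbb E\Xi_{0,j}|_v\le2Kc\sigma^2\le\alpha^2$. By (4), the terms with $|I|\ge2$ contribute at most $(1+\alpha)^d-1-d\alpha\le(d\alpha)^2$. So $|B_0|_v\le a^2$, and
$$\|\lambda\|_w\le2a'\le50\tau a^2\le(C_1\sigma)^2.\qquad∎$$

## 4 Robustness through Random Design Noise

**Proposed approach** Theorem 1 suggests a design with three parts. A band-limited noise erases everything outside $\mathcal B$. A shot noise turns what remains of $\xi$ into a translation of its intensities by $\lambda$. Laplace randomisation of the intensities then hides that translation. The intensities are drawn only once, so the cost of hiding $\lambda$ does not accumulate over time.

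**Theorem 2 (Universal Design).** *Let $p>d$. There is a stationary process $Z$, depending only on $d$ and $p$, with the following property. For every $\tau$ there is $C=C(d,p,\tau)$ such that, for all $\sigma>0$, $s\ge C\sigma$ and $\xi\in\mathcal N(\sigma,p,\tau)$,*
$$\mathrm{Law}(sZ+\xi)\le\exp(C\sigma/s)\,\mathrm{Law}(sZ).$$
*If $p\ge4d$, one can take $\mathbb E|Z_t|^2\le1$ and $C=O(d^{9/2}\tau^5)$. In that case the exponent improves to $(C\sigma/s)^2$ for centred $\xi$.*

*Proof.* *Step 1: a family of laws closed under noise.* Let $G$ have i.i.d. entries $G_{t,j}$ with density proportional to $\sin^4(z/4)/z^4$. This density is symmetric and has finite variance, and its Fourier transform is supported in $[-1,1]$. Hence $\varphi_G$ vanishes outside $\mathcal B$.

Let $\Theta_+$ be the set of $\theta\in\Theta$ for which $\varphi_Ge^{\psi_\theta}$ is the characteristic functional of a process, and call the law of that process $N_\theta$. Each $N_\theta$ is stationary. By Lévy's continuity theorem and Kolmogorov's extension theorem, $\Theta_+$ is closed and $\theta\mapsto N_\theta$ is weakly continuous, hence measurable. The set $\Theta_+$ contains every $\theta\ge0$, for which $N_\theta$ is the law of $G$ plus a shot noise.

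By scaling, take $s=1$ and $\sigma\le1/C_1$. Let $\lambda$ be given by Theorem 1. For $\theta\in\Theta_+$,
$$\varphi_Ge^{\psi_\theta}\varphi_\xi=\varphi_Ge^{\psi_{\theta+\lambda}}.$$
This holds on $\mathcal B$ by Theorem 1, and outside $\mathcal B$ because both sides vanish. The left side is a characteristic functional, so
$$\theta+\lambda\in\Theta_+\qquad\text{and}\qquad N_\theta*\mathrm{Law}(\xi)=N_{\theta+\lambda}.\tag{7}$$

*Step 2: randomising the law.* Let $(\Lambda_m)$ be independent with density $\frac12e^{-|x|}$. Let $\nu$ be the law of the family
$$\theta_m=\frac{\log w(m)+\Lambda_m}{w(m)}.\tag{8}$$
By Lemma 1 and $|\operatorname{supp}m|\le\log w(m)$, the $\Theta$-norm of $\theta$ has finite mean. So $\nu$ is a probability measure on $\Theta$. Since $\nu(\theta_m<0)=1/(2w(m))$, Lemma 1 also gives
$$\nu(\Theta_+)\ge\nu(\theta\ge0)\ge1/2.$$

Translating coordinate $m$ by $\lambda_m$ multiplies its density by at most $e^{w(m)|\lambda_m|}$. The law of $\theta+\lambda$ is therefore at most $e^{\|\lambda\|_w}\nu$ on cylinder sets. By the monotone class theorem, the same holds on all measurable sets.

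Define $Z$ by drawing $\theta$ from $\nu(\cdot\mid\Theta_+)$ and then drawing $Z$ from $N_\theta$. For any event $E$, (7) gives
$$\begin{aligned}
\nu(\Theta_+)\,\mathbb P(Z+\xi\in E)&=\int_{\theta\in\Theta_+}N_{\theta+\lambda}(E)\,\nu(d\theta)\\
&\le\int_{\theta+\lambda\in\Theta_+}N_{\theta+\lambda}(E)\,\nu(d\theta)\\
&\le e^{\|\lambda\|_w}\,\nu(\Theta_+)\,\mathbb P(Z\in E).
\end{aligned}\tag{9}$$
Theorem 1 now yields the claimed exponents with $C=C_1$.

*Step 3: the size of the design.* If $p\ge4d$, then $\mathcal N(\sigma,p,\tau)\subseteq\mathcal N(\sigma,4d,\tau)$. We may thus use $q=4$ and $\beta=1/3$, which gives $C_1=O(d^4\tau^5)$.

Let $Y=\sum_m|\theta_m|\,\|m\|_1^2$. Since $\|m\|_1\le w(m)^{1/4}$,
$$\|Y\|_{L^2(\nu)}\le\sum_m\big(\log w(m)+\sqrt2\big)w(m)^{-1/2}.$$
By Lemma 1, this is bounded by an absolute constant. When $Y<\infty$, the characteristic function of $Z_{0,j}$ under $N_\theta$ is twice continuously differentiable. Differentiating at zero gives
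$$\mathbb E_{N_\theta}Z_{0,j}^2=\mathbb EG_{0,j}^2+\sum_m\theta_m\sum_tm_{t,j}^2+\Big(\sum_m\theta_m\sum_tm_{t,j}\Big)^2\le\mathbb EG_{0,j}^2+Y+Y^2.$$
Conditioning on $\Theta_+$ at most doubles the mean of this bound. So $\mathbb E|Z_0|^2\le c'd$ for an absolute constant $c'$. Divide $Z$ by $\sqrt{c'd}$ and take $C=C_1\sqrt{c'd}$. ∎

**Remark 1.** Conditioning on $\Theta_+$ can be avoided at a small cost. For $\delta\in[0,1]$, let $Z^{(\delta)}$ use the intensities (8), each conditioned independently on $w(m)\theta_m\ge\delta$. This process is explicit: it is $G$ plus a shot noise. If $\|\lambda\|_w\le\delta$, the translated intensities are non-negative, and the calculation (9) gives
$$\mathrm{Law}(Z^{(\delta)}+\xi)\le e^\delta\prod_m\frac{2w(m)-1}{2w(m)-e^\delta}\;\mathrm{Law}(Z^{(0)})\le e^{3\delta}\,\mathrm{Law}(Z^{(0)}).$$
One may therefore train and verify with $Z^{(0)}$ and deploy with $Z^{(\delta)}$.

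### 4.1 Trading Utility for Robustness

Theorem 2 can be combined with any learning algorithm.

> **Algorithm 1** (input: a simulator, a learning algorithm, a scale $s$)
> 1. In each simulated episode, draw a fresh copy of $Z$ and show the learner $x_t+sZ_t$.
> 2. Let $\pi$ be the resulting policy, and evaluate $\langle\pi,sZ\rangle$ in the simulator.
> 3. At deployment, draw one more copy of $Z$ and add $sZ_t$ to the sensor readings.

Take $s=C\sigma$. By Proposition 1, every failure probability and every expected non-negative cost on the plant is at most $e$ times its simulated value. Worst-case performance over $\mathcal N(\sigma,p,\tau)$ is thus controlled by average performance in one known environment.

For the lexicographic problem, one takes the largest $s$ at which $\langle\pi,sZ\rangle$ remains $\epsilon$-optimal. In Lipschitz MDPs this gives the optimal trade-off, even without retraining.

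**Corollary 1.** *Let $p\ge4d$. Consider MDPs with finite $U$ in which every $Q^*(\cdot,u)$ is $L$-Lipschitz, and put $\rho_0=L\sigma/(1-\gamma)$.*

*A) Let $\epsilon\ge2C\rho_0$ and $s=(1-\gamma)\epsilon/(2L)$, and let $\pi^*$ be greedy for $Q^*$. Then $\tilde\pi=\langle\pi^*,sZ\rangle$ is $\epsilon$-optimal, and every centred $\xi\in\mathcal N(\sigma,p,\tau)$ satisfies*
$$\rho(\tilde\pi,\xi)\le8C^2\rho_0^2/\epsilon.$$

*B) For every $\epsilon\ge\rho_0$, there are such an MDP and a centred i.i.d. noise with $|\xi_t|\le\sigma$ for which every $\epsilon$-optimal policy satisfies*
$$\rho(\pi,\xi)\ge\rho_0^2/(25\epsilon).$$

*Proof.* For A), greediness gives $V^*(x)-Q^*(x,\pi^*(y))\le2L|x-y|$. By (1), $\tilde\pi$ loses at most $2Ls/(1-\gamma)=\epsilon$. Apply Proposition 1 with $\delta=(2C\rho_0/\epsilon)^2\le1$, and use $e^\delta-1\le2\delta$.

For B), we use only the first coordinate. Let $r=\pi(1-\gamma)\epsilon/L$, where $\pi$ is the circle constant. The states are i.i.d. uniform on $[0,2\pi rN]$, whatever the actions. The actions are $u=\pm1$, with reward $uLr\sin(x/r)$. Then $Q^*(\cdot,u)$ is $L$-Lipschitz and $J^*=2\epsilon$.

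Let $\xi_t=\pm\sigma$ with equal probabilities, and let $y_t=x_t+\xi_t$. Each pair $(y_t,\xi_t)$ is within total variation $\sigma/(2\pi rN)$ of a pair in which $y_t$ is uniform on the original interval and independent of $\xi_t$. Under the latter law, averaging over $\xi_t$ turns $\sin((y_t-\xi_t)/r)$ into $\cos(\sigma/r)\sin(y_t/r)$. Hence, uniformly over all policies, the disturbed return is $\cos(\sigma/r)$ times the undisturbed one, up to $O(1/N)$.

An $\epsilon$-optimal policy has return at least $\epsilon$. Its regret is therefore at least $(1-\cos(\sigma/r))\epsilon-O(1/N)$. Since $\sigma/r=\rho_0/(\pi\epsilon)\le1/\pi$, this exceeds $\rho_0^2/(25\epsilon)$ for large $N$. ∎

## 5 Considerations on the Choice of Design

We now ask whether a smaller or simpler design would do, and whether a larger class of noises could be absorbed. For $H\le\infty$, let $\Delta_H(Z,\xi)$ be the total variation distance between the laws of $Z+\xi$ and $Z$ on the times $0\le t<H$. If $Z$ $\delta$-absorbs $\xi$, then $\Delta_H(Z,\xi)\le1-e^{-\delta}$ for every $H$.

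**Theorem 3.** *Let $Z$ be any process with $\mathbb E|Z_t|^2\le s^2$ for all $t$, where $s\ge\sigma$. Let $k\in\{1,2\}$ and $1\le H<\infty$.*

*A) There are independent $\xi_t$ with $|\xi_t|\le\sigma$, centred if $k=2$, such that*
$$\Delta_H(Z,\xi)\ge\tfrac1{60}\min\{1,\sqrt H\,(\sigma/s)^k\}.$$

*B) If the $Z_t$ are independent, the $\xi_t$ can be taken identically distributed.*

*Proof.* We work in the first coordinate. For $k=1$, let $\xi^\circ=\sigma$ and $f(z)=\sin((z-\sigma/2)/s)$. For $k=2$, let $\xi^\circ=\pm\sigma$ with equal probabilities and $f(z)=-\cos(z/s)$. In both cases
$$\mathbb Ef(z+\xi^\circ)-f(z)=\kappa\cos(z/s),\qquad\tfrac25(\sigma/s)^k\le\kappa\le1,$$
where $\kappa=2\sin(\sigma/(2s))$ and $\kappa=1-\cos(\sigma/s)$ respectively. Also $\mathbb E\cos(Z_t/s)\ge1/2$.

Put $A=\kappa\sqrt H/2$. It suffices to prove $\Delta_H\ge A/12$ when $A\le1$. Indeed, if $A>1$ we use only the first $\lfloor4/\kappa^2\rfloor$ times, for which $A\in[1/2,1]$.

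For A), draw independent uniform signs $b_t$. Let $\xi^b_t$ be an independent copy of $\xi^\circ$ if $b_t=1$, and $0$ otherwise. Define
$$F_b(y)=\prod_{0\le t<H}\big(1+ib_tf(y_t)/\sqrt H\big),$$
so that $|F_b|\le\sqrt e$. Averaging over the signs gives $\mathbb EF_b(Z)=1$. Conditioning on $Z$ gives
$$\mathbb EF_b(Z+\xi^b)=\mathbb E\prod_{0\le t<H}(1+ia_t),\qquad a_t=\frac{\kappa\cos(Z_t/s)}{2\sqrt H}.$$
Here $\sum_t|a_t|\le A$ and $\sum_t\mathbb Ea_t\ge A/2$. The odd terms of degree at least three in the product total at most $\sinh A-A\le A/5$ in modulus. The imaginary part of the expectation is thus at least $3A/10$. So $2\sqrt e\;\mathbb E_b\Delta_H(Z,\xi^b)\ge3A/10$, and some $b$ has $\Delta_H\ge A/12$.

For B), let all $\xi_t$ be copies of $\xi^\circ$, and use
$$F(y)=\prod_{0\le t<H}\Big(1+i\,\frac{f(y_t)-\mathbb Ef(Z_t)}{2\sqrt H}\Big).$$
By independence, $\mathbb EF(Z)=1$ and $\mathbb EF(Z+\xi)=\prod_t(1+i\,\mathbb Ea_t)$. The same estimate applies. ∎

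Theorem 3 has three consequences.

1. The case $H=1$ shows that both exponents in Theorem 2 are optimal in $\sigma/s$. For fixed $d$ and $\tau$, an infinite run needs only a constant factor more design noise than a single step.
2. By B), a fixed additive kernel must have size at least of order $\sigma\sqrt H$ to keep $\Delta_H$ small, or $\sigma H^{1/4}$ against centred noise.
3. If the MDP visits a new, predetermined state at each step, the noise in A) is a state-dependent kernel $T$. No design of bounded size therefore handles all such kernels. Appendix A gives a matching upper bound.

Randomising the parameters of a familiar kernel is not enough either.

**Proposition 2.** *Let $d=1$. Suppose that $Z$ is i.i.d. given a random law $N$, and that $N$ almost surely has a finite exponential moment of $|z|$. Then, for almost every $a\in(0,\sigma]$, the symmetric i.i.d. noise $\xi_t=\pm a$ has $\Delta_\infty(Z,\xi)=1$.*

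*Proof.* The characteristic function $\varphi_N$ is real-analytic and equals $1$ at zero, so it has countably many zeros. By Fubini's theorem, for almost every $a$ we have $\varphi_N(\pi/(2a))\ne0$ almost surely. Consider the time averages of $\exp(i\pi y_t/(2a))$. For $y=Z$ they converge to this non-zero number. For $y=Z+\xi$ they converge to the same number times $\cos(\pi/2)=0$. ∎

This covers every mixture of Gaussian and uniform kernels, whatever the distribution of their means and widths. Finally, the moment threshold of Theorem 2 is exact.

**Proposition 3.** *Let $0<p\le d$. For every stationary $Z$, the supremum of $\Delta_\infty(Z,\xi)$ over i.i.d. $\xi\in\mathcal N(\sigma,p,1)$ equals $1$.*

*Proof.* Suppose the supremum is at most $1-3b$ with $b>0$. Choose $r\ge\sigma$ so that the cube $Q=(-r,r)^d$ has $\mathbb P(Z_0\notin Q)\le b/2$. For $z\in2r\mathbb Z^d\setminus\{0\}$, let $\xi^z_t$ equal $z$ with probability $a_z=(\sigma/|z|)^p$, and $0$ otherwise. This noise belongs to the class.

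By Markov's inequality, with probability at least $1-b$, at least half of $Z_0,\dots,Z_{H-1}$ lie in $Q$. Let $E$ be the event that at least a fraction $a_z/4$ of the first $H$ values lie in $z+Q$. For large $H$, the law of large numbers gives $E$ probability at least $1-2b$ under $Z+\xi^z$. It therefore has probability at least $b$ under $Z$.

By stationarity, $\mathbb P(Z_0\in z+Q)\ge ba_z/4$. The cubes $z+Q$ are disjoint, so $\sum_za_z\le4/b$. But this series diverges for $p\le d$. ∎

## 6 Discussion

**Choice of Design** For stationary additive noise, an appropriate design is a random law that is band-limited and has randomised burst intensities. The design uses no knowledge of the MDP or the policy. The size and mixing time of the noise enter only through the scale $s$. It protects all specifications at once, including rare failures and properties of the infinite run.

**Shortcomings and Contributions** The guarantee averages over the agent's draw of $\theta$, and the sensor noise must be independent of that draw. The deployed policy stores $\theta$, so it is not memoryless. We have not optimised the dependence of $C$ on $d$ and $\tau$, and we report no experiments. The design has heavy tails. Outside the setting of Corollary 1, finding a policy that performs well under it remains a partially observed learning problem. What Theorem 2 removes is the uncertainty about the noise: whatever is achieved in one known environment transfers to the whole class, for any length of run.

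## Appendix A: Further Considerations on State-Dependent Kernels

For arbitrary kernels, standard calculations give guarantees that depend on either the horizon or the number of states. The first one matches Theorem 3 A) in fixed dimension. Its uncentred case is essentially that of Kumar et al. (2022a).

**Proposition 4.** *Let $Z$ be i.i.d. Gaussian with mean zero and covariance $s^2I$. Let $T$ displace each state by at most $\sigma$. Then $T$ changes the law of the first $H$ steps of $\langle\pi,Z\rangle$ by at most $\sqrt H\,\sigma/s$ in total variation. If the displacement is centred at every state, the bound is $\sqrt H(\sigma/s)^2$.*

*Proof.* Condition on the current state and on the earlier states, actions and inputs to $\pi$. Let $\xi,\xi'$ be independent displacements at this state. The Kullback–Leibler divergence of the disturbed input from the undisturbed one is at most the Rényi divergence of order two, which equals $\log\mathbb E\exp(\langle\xi,\xi'\rangle/s^2)$. This is at most $(\sigma/s)^2$. In the centred case, Hoeffding's lemma bounds it by $(\sigma/s)^4/2$. Apply the chain rule and Pinsker's inequality. ∎

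The second covers the finite model of Jarne Ornia et al. (2024) at infinite horizon. It adapts the $K$-norm mechanism of Hardt and Talwar (2010). The agent passes each reading through a kernel $\tilde T$ drawn once, so the overall kernel is the matrix product $T\tilde T$.

**Proposition 5.** *Let $|X|=n\ge2$ and $s\in(0,1]$, and write $r(T)=\max_x(1-T(x\mid x))$. There is a random kernel $\tilde T$ with $\mathbb E\,r(\tilde T)\le s$ such that, whenever $r(T)\le\sigma\le1/4$,*
$$\mathrm{Law}(T\tilde T)\le\exp(5n^2\sigma/s)\,\mathrm{Law}(\tilde T).$$

*Proof.* Stochastic matrices form a polytope of dimension $D=n(n-1)$. Give $\tilde T$ the density proportional to $e^{-Dr/s}$ on it. For $t\le1$, the set $\{r\le t\}$ has volume proportional to $t^D$. So $r(\tilde T)$ is a Gamma variable of mean $s$ conditioned to be at most $1$, and its mean is at most $s$.

By Gershgorin's theorem, every eigenvalue of $T$ has modulus at least $1-2\sigma$. The map $\tilde T\mapsto T\tilde T$ therefore sends the polytope injectively into itself, with Jacobian
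$$|\det T|^{n-1}\ge(1-2\sigma)^D\ge e^{-4D\sigma}.$$
It increases $r$ by at most $\sigma$. The ratio of the two densities is thus at most $e^{D\sigma/s+4D\sigma}\le e^{5n^2\sigma/s}$. ∎
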